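# Nonconvergent Iterates and a Sharp Rate for L1 Manifold Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every cluster point of the manifold sampling algorithm for minimizing $\|F\|_1$ is known to be Clarke stationary. We ask whether its iterates converge when $F$ is a polynomial, and we show that they need not. We construct a polynomial $F:\mathbb R^3\to\mathbb R^5$, with bounded level sets and sharp minima, for which the iterates cluster at every point of a segment. This happens from an open set of starting points, however the manifolds are sampled. The result assumes linear models (from exact Jacobians or coordinate differences), exact subproblem solutions, an initial radius of at least one, and radius factors $\gamma_{\rm dec}\ge 1/2$ and $\gamma_{\rm inc}\ge2$, which include the published values. For every smooth subanalytic $F$, we prove that a bounded run with fully linear models approaches its limiting objective value at the rate $O(1/k)$. The example shows that this cannot be improved to $o(1/k)$. Under the same assumptions, one extra acceptance test, requiring no function evaluations, makes every bounded run converge. Its threshold can be any power greater than one of the model gradient norm, but it cannot be linear.

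**Key words.** Composite Nonsmooth Optimization, Manifold Sampling, Łojasiewicz Inequality, Convergence of Iterates

**AMS subject classifications.** 90C56, 49J52, 65K05

## 1. Introduction.

We study the long-run behavior of the manifold sampling algorithm of Larson, Menickelly, and Wild [13] for minimizing

$$f(x)=\|F(x)\|_1,\qquad F:\mathbb R^n\to\mathbb R^r, \tag{1.1}$$

under the following assumption.

**Assumption 1.** *Each $F_i$ is continuously differentiable and subanalytic (for example, polynomial, real analytic, or semialgebraic).*

The algorithm builds its search direction from the sign patterns of $F$ at several points of a trust region, but from a Jacobian at the center only. This distinguishes it from gradient sampling. The analysis in [13] shows that cluster points are stationary and provides no rate.

One might expect more under Assumption 1. The method is monotone and enforces sufficient decrease, and on subanalytic problems the Łojasiewicz inequality usually forces such a method to converge to a single point. We show that this expectation is false. Pairing sign patterns from one point with a Jacobian from another leaves a small component of the model gradient parallel to the solution set. The algorithm can follow this component back and forth forever.

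Section 2 gives background, and Section 3 states the algorithm. In Section 4 we prove that on every bounded run with fully linear models, both the error in the objective value and the best value of the stationarity measure used in [13] are $O(1/k)$. No growth condition is needed. We also give an extra acceptance test under which bounded runs converge.

Section 5 contains the main result, Theorem 12. It exhibits a polynomial problem with sharp minima on which the iterates do not converge and neither rate is $o(1/k)$. The theorem covers every choice of sampled points, deterministic or random. It requires linear models of a specified kind, exact subproblem solutions, $\Delta_0\ge1$, $\gamma_{\rm dec}\ge1/2$, and $\gamma_{\rm inc}\ge2$.

## 2. Background.

Unmarked norms are Euclidean, $\mathcal B(x,\Delta)$ is a closed ball, and **co** denotes the convex hull. The columns of $\nabla F(x)$ are the gradients $\nabla F_i(x)$. The *sign pattern* $\mathbf{sign}(x)\in\{-1,0,1\}^r$ lists the signs of the $F_i(x)$.

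### 2.1. Preliminaries.

The Clarke subdifferential of (1.1) is

$$\partial f(x)=\{\nabla F(x)w:\ w\in[-1,1]^r,\ \langle w,F(x)\rangle=f(x)\}. \tag{2.1}$$

As in [13], we measure stationarity by

$$\Psi(x)=\max_{\|d\|\le1}\ f(x)-\|F(x)+\nabla F(x)^Td\|_1 .$$

Since $\|v\|_1\ge\langle w,v\rangle$ for $w\in[-1,1]^r$, every such $w$ satisfies

$$\Psi(x)\le f(x)-\langle w,F(x)\rangle+\|\nabla F(x)w\|. \tag{2.2}$$

We use the Łojasiewicz inequality in the following form; see [4, Theorem 3.1].

**Theorem 1.** *Let $\mathcal L:\mathbb R^N\to\mathbb R$ be continuously differentiable and subanalytic. For each $\bar y$ there are $C>0$ and $p>1$ such that $|\mathcal L(y)-\mathcal L(\bar y)|\le C\|\nabla\mathcal L(y)\|^p$ for all $y$ near $\bar y$.*

### 2.2. Related Work.

Manifold sampling was extended to other outer functions in [10, 14] and given a primal form in [12]. These papers also establish stationarity of cluster points. Worst-case rates are known for methods that minimize a nonsmooth model of $f$, such as those in [8].

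Convergence of iterates under Łojasiewicz-type inequalities is known for smooth line-search and trust-region methods [1], for a broad class of nonsmooth descent methods [3], and for composite Gauss–Newton methods [15]. The frameworks of Atenas et al. [2] and of Xu, Li, and Pong [18] admit approximate subgradients of weakly convex functions. Our Theorem 6 follows this line of work, and we include it to locate the boundary at which the counterexample appears.

The closest rate result we know is that of Kong and Lewis [11, Theorem 3.2]. They obtain an $O(1/k)$ bound, in steps, for an idealized Goldstein method when a certain modulus grows linearly at a minimizer. Gebken [9] also derives rates from growth conditions at an isolated minimizer. We use the same scalar recursion as [11], but we need neither growth nor isolation.

Nonconvergent sequences have been constructed for coordinate search [16], for several smooth convex methods [5], and for variable-smoothing splitting methods [17]. We know of none for manifold sampling. Sharp minima are ordinarily the favorable case: even subgradient methods, with suitable steps, converge linearly near them [7].

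## 3. The Algorithm.

Iteration $k$ has a center $x^k$, a radius $\Delta_k$, and a model $M=(m^{F_1},\dots,m^{F_r})$ of $F$.

**Assumption 2.** *The models are twice continuously differentiable and fully linear. That is, there are constants $\kappa_{\rm f},\kappa_{\rm g},\kappa_{\rm mh}$, independent of $k$, such that on $\mathcal B(x^k,\Delta_k)$,*

$$\|F-M\|_1\le\kappa_{\rm f}\Delta_k^2,\qquad \sum_i\|\nabla F_i-\nabla m^{F_i}\|\le\kappa_{\rm g}\Delta_k,\qquad \sum_i\|\nabla^2m^{F_i}\|\le\kappa_{\rm mh}.$$

We call $\sigma\in\{-1,0,1\}^r$ *admissible* at iteration $k$ if, for some $y\in\mathcal B(x^k,\Delta_k)$, it agrees with $\mathbf{sign}(y)$ in every nonzero entry of $\mathbf{sign}(y)$. The algorithm maintains a set $P_k$ of admissible patterns. Its *generators* are the vectors $\nabla M(x^k)\sigma$ with $\sigma\in P_k$.

The parameters satisfy $\eta_1,\kappa_{\rm d},\gamma_{\rm dec}\in(0,1)$, $\gamma_{\rm inc}\ge1$, $\eta_2>0$, and $\eta_2\kappa_{\rm mh}<1$. We add one optional ingredient, a function $\omega:[0,\infty)\to[0,\infty]$.

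**Algorithm 1.** Given $x^0$ and $\Delta_0>0$, perform the following for $k=0,1,\dots$

1. Build $M$. Choose a set $P_k$ of admissible patterns containing every pattern that agrees with $\mathbf{sign}(x^k)$ in the nonzero entries of $\mathbf{sign}(x^k)$.
2. Let $w^k$ minimize $\|\nabla M(x^k)w\|$ over $\mathbf{co}(P_k)$, and set $g^k=\nabla M(x^k)w^k$. If $\Delta_k\ge\eta_2\|g^k\|$, the iteration is *unsuccessful*; go to Step 6.
3. Obtain $s^k$ by approximately minimizing $\langle w^k,M(x^k+s)\rangle$ over $\|s\|\le\Delta_k$.
4. Set $\sigma^k=\mathbf{sign}(x^k+s^k)$. If $\nabla M(x^k)\sigma^k$ is not a generator, add $\sigma^k$ to $P_k$ and return to Step 2. Otherwise, test whether
$$\langle M(x^k)-M(x^k+s^k),\sigma^k\rangle\ge\tfrac{\kappa_{\rm d}}2\|g^k\|\Delta_k. \tag{3.1}$$
If not, replace $s^k$ by the Cauchy-like step of [13, Lemma 1] and repeat Step 4.
5. Compute
$$\rho_k=\frac{\langle F(x^k)-F(x^k+s^k),\sigma^k\rangle}{\langle M(x^k)-M(x^k+s^k),\sigma^k\rangle},\qquad \beta_k=f(x^k)-\langle w^k,F(x^k)\rangle .$$
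The iteration is *successful* if $\rho_k>\eta_1$ and $\beta_k\le\omega(\|g^k\|)$, and unsuccessful otherwise.
6. After a success, set $x^{k+1}=x^k+s^k$ and $\Delta_{k+1}=\gamma_{\rm inc}\Delta_k$. Otherwise set $x^{k+1}=x^k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

With $\omega\equiv\infty$ this is the algorithm of [13]. Step 1 allows every generator set permitted there, and (3.1) is the decrease condition of [13], simplified using $\Delta_k<\eta_2\|g^k\|$ and $\eta_2\kappa_{\rm mh}<1$.

A *run* is any infinite sequence of iterations the algorithm can produce. It is *bounded* if $\{x^k\}$ is bounded. The symbols $P_k,w^k,g^k$ denote final values within iteration $k$, and we define $\beta_k\ge0$ by the formula in Step 5 on all iterations.

## 4. Analysis.

Assumptions 1 and 2 hold throughout this section. The letter $C$ denotes constants that may depend on the run but not on $k$.

### 4.1. Preliminaries.

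The first lemma collects estimates from [13].

**Lemma 2.** *Let $c_0=\eta_1\kappa_{\rm d}/2$ and $c_1=c_0/\eta_2$. A successful iteration satisfies*

$$f(x^k)-f(x^{k+1})\ge c_0\|g^k\|\Delta_k\ge c_1\Delta_k^2. \tag{4.1}$$

*An unsuccessful iteration satisfies $\|g^k\|\le C\Delta_k$ or $\beta_k>\omega(\|g^k\|)$.*

*Proof.* The numerator of $\rho_k$ is at most $f(x^k)-f(x^k+s^k)$. Hence (4.1) follows from (3.1) and Step 2. If Step 5 is reached, Assumption 2 and (3.1) give $|\rho_k-1|\le4\kappa_{\rm f}\Delta_k/(\kappa_{\rm d}\|g^k\|)$. Thus a rejection in Step 2 and a rejection due to $\rho_k\le\eta_1$ both imply $\|g^k\|\le C\Delta_k$. ∎

Let $f^*=\lim f(x^k)$ and $e_k=f(x^k)-f^*$. We use a potential function of a standard kind (see, e.g., [6]):

$$V_k=e_k+\nu\Delta_k^2,\qquad \nu=c_1/\gamma_{\rm inc}^2 .$$

**Lemma 3.** *For every $k$, $V_k-V_{k+1}\ge\nu(1-\gamma_{\rm dec}^2)\Delta_k^2$. Consequently $\Delta_k\to0$, and infinitely many iterations are unsuccessful.*

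*Proof.* Equality holds on unsuccessful iterations. On successful ones, (4.1) gives a decrease of at least $[c_1-\nu(\gamma_{\rm inc}^2-1)]\Delta_k^2=\nu\Delta_k^2$. Since $V_k\ge0$, we have $\sum\Delta_k^2<\infty$. The radius decreases only on unsuccessful iterations. ∎

The vector $g^k$ need not be close to any subgradient of $f$ at $x^k$, so a Łojasiewicz inequality for $f$ does not bound it directly. We instead apply Theorem 1 to a smooth function of the point and the weights.

**Lemma 4.** *On a bounded run, $\beta_k\le C\Delta_k$ for all $k$. Moreover, there is $p>1$ such that, for all large $k$,*

$$e_k\le\beta_k+C(\|g^k\|+\Delta_k)^p. \tag{4.2}$$

*Proof.* All trust regions lie in one ball, on which $F$ is Lipschitz. If $F_i$ has a zero in $\mathcal B(x^k,\Delta_k)$, then $|F_i(x^k)|\le C\Delta_k$. If it does not, all admissible patterns have the same $i$th entry. Hence, for each $i$,

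$$|F_i(x^k)|\le C\Delta_k\quad\text{or}\quad w_i^k=[\mathbf{sign}(x^k)]_i\in\{-1,1\}. \tag{4.3}$$

This proves $\beta_k\le C\Delta_k$.

The polynomial $\psi(u)=(3u-u^3)/2$ maps $[-1,1]$ bijectively onto itself, and $\psi(\pm1)=\pm1$, $\psi'(\pm1)=0$. Choose $u^k\in[-1,1]^r$ with $\psi(u_i^k)=w_i^k$, and define

$$\mathcal L(x,u)=\sum_{i=1}^r\psi(u_i)F_i(x).$$

We have $\|\nabla_x\mathcal L(x^k,u^k)\|=\|\nabla F(x^k)w^k\|\le\|g^k\|+\kappa_{\rm g}\Delta_k$. By (4.3), each partial derivative $\psi'(u_i^k)F_i(x^k)$ with respect to $u_i$ has magnitude at most $C\Delta_k$.

Also, $\mathcal L(x^k,u^k)=f(x^k)-\beta_k\to f^*$. Thus $\mathcal L=f^*$ on the compact set of cluster points of $\{(x^k,u^k)\}$. Cover this set by finitely many bounded neighborhoods from Theorem 1, and let $p$ be the least of their exponents. For large $k$, the point $(x^k,u^k)$ lies in one of these neighborhoods. Therefore $|e_k-\beta_k|\le C(\|g^k\|+\Delta_k)^p$. ∎

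### 4.2. Rate of the Original Algorithm.

The value of $p$ plays no role in the following bounds.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\omega\equiv\infty$. Every bounded run satisfies*

$$f(x^k)-f^*=O(1/k),\qquad \min_{i\le k}\Psi(x^i)=O(1/k),\qquad \sum_{i<k}\|x^{i+1}-x^i\|=O(\log k).$$

*Proof.* By Lemmas 2 and 4 and by (2.2), every sufficiently late unsuccessful iteration $i$ satisfies

$$e_i\le C\Delta_i,\qquad \Psi(x^i)\le C\Delta_i. \tag{4.4}$$

For large $k$, let $i(k)$ be the last unsuccessful iteration before $k$. Then $\Delta_k\ge\gamma_{\rm dec}\Delta_{i(k)}$ and $e_k\le e_{i(k)}$. It follows that $e_k\le C\Delta_k$, and hence $V_k\le C\Delta_k$.

Lemma 3 now yields $V_k-V_{k+1}\ge V_k^2/C$, so that $1/V_{k+1}-1/V_k\ge1/C$. Therefore $V_k=O(1/k)$, which proves the first bound.

Summing the inequality in Lemma 3 gives $\sum_{j\ge k}\Delta_j^2=O(1/k)$. Some $j\in[k,2k)$ therefore has $\Delta_j=O(1/k)$, and (4.4) at $i(j)$ proves the second bound. The Cauchy–Schwarz inequality gives $\sum_{k\le j<2k}\Delta_j=O(1)$, which proves the third. ∎

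### 4.3. A Test That Ensures Convergence.

Theorem 5 misses finite length by a logarithm. A suitable $\omega$ removes it.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Let $\omega$ be finite, nondecreasing, and positive on $(0,\infty)$, with*

$$\int_0^1\frac{\omega(v)}{v^2}\,dv<\infty .$$

*Then every bounded run has finite length and converges to a Clarke stationary point.*

*Proof.* On all sufficiently late successful iterations, (4.2) and Steps 2 and 5 give $e_k\le\Omega(\|g^k\|)$, where $\Omega(v)=\omega(v)+Cv^p$.

For $j\ge0$, consider those among these iterations with $2^{-j-1}<\|g^k\|\le2^{-j}$. Since $e_k$ is nonincreasing and nonnegative, their combined decrease in $f$ is at most $\Omega(2^{-j})$. By (4.1), their combined length is at most $2^{j+1}\Omega(2^{-j})/c_0$. These bounds are summable, because $\Omega$ is nondecreasing and also satisfies the integral condition. Iterations with $\|g^k\|>1$ contribute length at most $e_0/c_0$. Hence the run has finite length, and $x^k\to x^*$ for some $x^*$.

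On unsuccessful iterations, Lemmas 2 and 4 give $\|g^k\|\le C\Delta_k$ or $\omega(\|g^k\|)\le C\Delta_k$. Thus $g^k\to0$ along them. Any cluster point $w^*$ of the corresponding weights satisfies $\nabla F(x^*)w^*=0$ and, since $\beta_k\to0$, also $\langle w^*,F(x^*)\rangle=f(x^*)$. By (2.1), $0\in\partial f(x^*)$. ∎

Theorem 6 allows $\omega(v)=v^{\alpha}$ for every $\alpha>1$. We show next that it fails for $\omega(v)=\eta_3v$, however small $\eta_3>0$ is, and for the original algorithm.

## 5. A Nonconvergent Example.

Throughout this section, $\omega(v)=\eta_3v$ with $\eta_3\in(0,\infty]$, where $\eta_3=\infty$ means $\omega\equiv\infty$.

**Assumption 3.** *The radius factors satisfy $\gamma_{\rm dec}\ge1/2$ and $\gamma_{\rm inc}\ge2$. The models are linear, with $M(x^k)=F(x^k)$. The matrix $\nabla M(x^k)$ is either $\nabla F(x^k)$ or a forward- or central-difference approximation along the coordinate axes, with increments at most $\Delta_k$. Step 3 is solved exactly.*

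The experiments in [13] use $\gamma_{\rm dec}=1/2$ and $\gamma_{\rm inc}=2$. Under Assumption 3, $s^k=-\Delta_kg^k/\|g^k\|$. Every generator $v$ satisfies $\langle v,g^k\rangle\ge\|g^k\|^2$, so the left side of (3.1) is at least $\Delta_k\|g^k\|$ whenever it is tested. The Cauchy-like step is therefore never used.

### 5.1. The Problem.

Fix

$$\delta=10^{-4},\qquad \lambda\ge\delta^{-1}\max\{1,\ 3/\eta_2,\ 2\cdot10^4/\eta_3\}. \tag{5.1}$$

Write $x=(z_1,z_2,x_3)$ and $\theta=\lambda x_3$. Let $N_1=25$ and $N_2=5000$, and set

$$W(\theta)=2-\frac{\theta^2}8+\frac{\theta^4}4,\qquad a(\theta)=\big(W(\theta)+\theta,\ W(\theta)-\theta\big).$$

Our example is

$$F(x)=\Big(N_1z_1,\ \ N_2z_2,\ \ 1+\sum_{i=1}^2(a_i(\theta)-N_i)z_i,\ \ 2-\theta,\ \ 2+\theta\Big). \tag{5.2}$$

Using $|\theta|\le(1+\theta^2)/2$, we find that $a_i\ge1$ everywhere. Also $a_i\le25$ for $|\theta|\le3$, and

$$a_i\le5,\quad |W'|\le3,\quad |W''|\le7\qquad\text{for }|\theta|\le3/2. \tag{5.3}$$

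**Lemma 7.** *The minimum of $f$ is $5$, attained on the segment $\mathcal X^*=\{x: z=0,\ |\theta|\le2\}$. For all $x$,*

$$f(x)\ge5+\|z\|_1+\max\{|\theta|-2,0\}\ge5+\operatorname{dist}(x,\mathcal X^*).$$

*Proof.* Clearly $f=5$ on $\mathcal X^*$. If $|\theta|\le3$, the inequality $|F_3|\ge F_3$ gives

$$f(x)\ge5+2\max\{|\theta|-2,0\}+\sum_{i=1}^2\big[a_iz_i+N_i(|z_i|-z_i)\big],$$

and each bracket is at least $|z_i|$. If $|\theta|>3$, use $f(x)\ge2|\theta|+25\|z\|_1$. The last inequality holds because $\lambda\ge1$. ∎

Let $\mathcal R=\{x:z_1,z_2>0,\ |\theta|\le5/4\}$. At points of $\mathcal R$ with small $z$, we have $f=5+\langle a(\theta),z\rangle$ and

$$\frac{\partial f}{\partial x_3}=\frac{\partial F_3}{\partial x_3}=\lambda\|z\|_1\,\phi(\theta),\qquad \phi(\cdot)=W'(\cdot)+t,\qquad t=\frac{z_1-z_2}{z_1+z_2}.$$

The idea is as follows. Before each reduction of $z$, the algorithm adjusts $\theta$ until $W'(\theta)\approx-t$. The reduction then changes $t$ by a definite amount, so $\theta$ must move again. The concave middle part of $W$ keeps the run away from $\theta=0$, where a reduction could leave $t$ unchanged.

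We start from

$$0<z_1^0,z_2^0<\varepsilon,\qquad 1/2<\theta^0<1,\qquad \Delta_0\ge1. \tag{5.4}$$

For small $\varepsilon$ we have $f(x^0)\le5+10\varepsilon$. Lemma 7 then gives $\|z^k\|_1\le10\varepsilon$ for all $k$. It also shows that the run is bounded, so the models satisfy Assumption 2.

Call iteration $k$ *small* if $\Delta_k\le\bar\Delta:=2\sqrt{10\varepsilon/c_1}$. By (4.1), a successful iteration has $\Delta_k\le\bar\Delta/2$. Hence every successful iteration is small, and so is the iteration preceding it.

We will use finitely many inequalities that hold once $\|z^k\|_1$ and $\bar\Delta$ are small in terms of $\lambda$ and the algorithmic parameters. We fix $\varepsilon$ so that all of them hold. In particular, $\bar\Delta<1$ and $\lambda\bar\Delta\le\delta/30$, and $F_3,F_4,F_5$ are positive on the trust region of any small iteration centered in $\mathcal R$.

### 5.2. A Single Iteration.

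Consider a small iteration with $x^k\in\mathcal R$, and drop the index $k$. Admissible patterns have the form $(1-m_1,1-m_2,1,1,1)$ with $m\in\{0,1,2\}^2$. The set $P_k$ thus corresponds to a set $S$ of vectors $m$, and $0\in S$. Admissibility implies that

$$z_i\le\Delta\quad\text{if some }m\in S\text{ has }m_i>0. \tag{5.5}$$

Every entry of $\nabla M$ is exact, except possibly $\partial F_3/\partial x_3$. By the mean value theorem, that entry equals

$$q=\lambda\|z\|_1\phi(\xi)\qquad\text{for some }\xi\text{ with }|\xi-\theta|\le\lambda\Delta .$$

The generator associated with $m$ is $(a_1-m_1N_1,\ a_2-m_2N_2,\ q)$, and distinct $m$ give distinct generators. Therefore $g=(b,q)$, where $b$ is the shortest vector in the convex hull of the planar points $a-(m_1N_1,m_2N_2)$, $m\in S$. Furthermore,

$$|q|\le4\lambda\|z\|_1,\qquad \beta=\sum_{i=1}^2(1-w_i)N_iz_i\le10^4\|z\|_1. \tag{5.6}$$

Say that a nonzero $m$ is of the *first kind* if $m_2=0$, and of the *second kind* otherwise.

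**Lemma 8.** *Exactly one of the following holds.*

- *(T) $S$ contains both kinds, and $b=0$.*
- *(A) $S=\{0\}$, and $b=a$.*
- *(B) $S$ contains the first kind but not the second, and $b=(0,a_2)$.*
- *(C) $S$ contains the second kind but not the first, and $b$ is a positive multiple of $(1,-\tau)$ with $0\le\tau\le0.01$.*

*In cases (A)–(C), $\|b\|\ge0.9$.*

*Proof.* Cases (A) and (B) are immediate from $1\le a_i\le5$.

In case (T), take $m\in S$ of the first kind and $m'\in S$ of the second. Write $(a_1/N_1,a_2/N_2)=\alpha m+\alpha'm'$. Then $0<\alpha'\le1/1000$ and $0<\alpha\le1/5$. Since $0\in S$, the planar hull contains the origin.

In case (C), choose a nonzero $m\in S$ maximizing $m_1/m_2$, and put $\tau=m_1N_1/(m_2N_2)\le0.01$. Every planar point $v$ satisfies $\langle v,(1,-\tau)\rangle\ge a_1-\tau a_2\ge0.95$. The shortest vector in this half-plane is

$$\frac{a_1-\tau a_2}{1+\tau^2}(1,-\tau)=a-\frac{\tau a_1+a_2}{1+\tau^2}(\tau,1).$$

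It lies on the segment from $a$ to the planar point $a-m_2N_2(\tau,1)$, so it equals $b$. ∎

The *type* of the iteration is the case that holds for its final set $S$. We call iterations of types A, B, and C *normal*. Write $\hat a=a/\|a\|$ and $\hat b=b/\|b\|$.

**Lemma 9.** *Let iteration $k$ be small, with $x^k\in\mathcal R$. Then $x^{k+1}\in\mathcal R$, and the following hold.*

*(i) A normal iteration is successful, and $z^{k+1}=z-h\hat b$ with $0.99\Delta\le h\le\Delta$.*

*(ii) An iteration of type T has $z^{k+1}=z$ and $z_1,z_2\le\Delta$. If it is successful, then $\phi$ is nonzero, with the sign of $\theta^k-\theta^{k+1}$, on the closed interval between $\theta^k$ and $\theta^{k+1}$. If it is unsuccessful, then*

$$|\phi(\xi)|\le\max\Big\{\frac{\Delta}{\eta_2\lambda\|z\|_1},\ \frac{10^4}{\eta_3\lambda}\Big\}. \tag{5.7}$$

*Proof.* (i) Here $\|g\|\ge0.9$. The quantities $\Delta$, $|q|$, and $\beta$ are small, by (5.6). The model error at the trial point is at most $\Delta^2$ times a constant depending only on $\lambda$, so $\rho$ is close to $1$. All acceptance tests therefore pass, and $h=\Delta\|b\|/\|g\|\ge0.99\Delta$.

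Step 4 ensures that the vector $m$ describing the new point belongs to $S$. In type A this forces $m=0$. In type B, $z_1$ is unchanged, so $m_1=0$; since $S$ has no vector of the second kind, $m=0$. In type C, $z_2$ does not decrease, so $m_2=0$; since $S$ has no vector of the first kind, $m=0$. In every case both entries of $z^{k+1}$ are positive.

(ii) Here $g=(0,0,q)$, so $z$ is unchanged, and (5.5) gives $z_1,z_2\le\Delta$. Suppose Step 2 is passed, so that $\Delta<\eta_2|q|$. For every $\theta'$ with $|\theta'-\theta|\le\lambda\Delta$, (5.3) gives

$$|\phi(\theta')-\phi(\xi)|\le14\lambda\Delta\le14\eta_2\lambda^2\|z\|_1|\phi(\xi)|<(1-\eta_1)|\phi(\xi)| .$$

This proves the assertion about signs. By the mean value theorem, $\rho=\phi(\theta')/\phi(\xi)$ for one such $\theta'$, so $\rho>\eta_1$. The iteration can thus be unsuccessful only if $|q|\le\Delta/\eta_2$ or $\eta_3|q|<\beta$. With (5.6), this gives (5.7).

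Finally, any step changes $\theta$ by at most $\lambda\Delta<1/20$, in the direction of $-\phi(\xi)$. If $|\theta|\ge6/5$, then $|\xi|\ge1.15$. In that case $W'(\xi)$ has the sign of $\theta$ and magnitude greater than $1>|t|$, so $|\theta|$ does not increase. Hence $|\theta^{k+1}|\le5/4$. ∎

Iterations that are not small are unsuccessful. By induction, the whole run lies in $\mathcal R$.

Positivity of $z^{k+1}$ and (5.5) give the following necessary conditions for the normal types:

$$\begin{aligned}
&\text{A:}&& z_i>0.99\,\hat a_i\Delta\quad(i=1,2),\\
&\text{B:}&& z_1\le\Delta,\quad z_2>0.99\Delta,\\
&\text{C:}&& z_1>0.98\Delta,\quad z_2\le\Delta .
\end{aligned}\tag{5.8}$$

Here $\hat a_i\ge1/\sqrt{26}>0.196$. In all three cases, $\|z\|>0.98\Delta$.

### 5.3. The Sequence of Normal Iterations.

We first show that $\theta$ has been adjusted to $t$ whenever $z$ is about to change.

**Lemma 10.** *Every normal iteration $k$ immediately follows an unsuccessful iteration, and it satisfies*

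$$z_1^k,z_2^k\le2\Delta_k,\qquad |W'(\theta^k)+t^k|\le\delta. \tag{5.9}$$

*Proof.* We use induction over the normal iterations. Since $\Delta_0>\bar\Delta$, we have $k\ge1$. Suppose that iteration $k-1$ is successful, with radius $D$. Then $\Delta_k\ge2D$, and so $\|z^k\|>1.96D$. We rule out each possible type of iteration $k-1$.

If it has type T, then $\|z^k\|\le\sqrt2D$, a contradiction. Otherwise it is normal, and the induction hypothesis gives $z_1^{k-1},z_2^{k-1}\le2D$.

If it has type B or C, then Lemma 9 and (5.8) give $z_1^k,z_2^k\le1.02D$. This again contradicts $\|z^k\|>1.96D$.

If it has type A, then

$$z_i^k\le\big(2-0.99\,\hat a_i(\theta^{k-1})\big)D<1.81D\qquad(i=1,2).$$

By (5.8), iteration $k$ must also have type A. Choose $i$ with $\hat a_i(\theta^k)\ge0.7$. Since $|\theta^k-\theta^{k-1}|\le\lambda\bar\Delta$ is small, $\hat a_i(\theta^{k-1})\ge0.69$. The last display then gives $z_i^k<1.32D$, whereas (5.8) requires $z_i^k>1.38D$.

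Iteration $k-1$ is therefore unsuccessful. It is small, has type T by Lemma 9, and has center $x^k$ and radius at most $2\Delta_k$. This gives the first part of (5.9). Since $\|z^k\|_1>0.98\Delta_k$, (5.7) and (5.1) give $|\phi(\xi)|\le0.7\delta$ at iteration $k-1$. Replacing $\xi$ by $\theta^k$ changes $\phi$ by at most $7\lambda\bar\Delta<0.3\delta$. ∎

By Lemma 3, there are infinitely many unsuccessful iterations, with radii tending to zero. At the small ones, Lemma 9 gives $f(x^k)-5\le10\Delta_k$. Monotonicity of $f(x^k)$ and Lemma 7 then imply

$$f(x^k)\to5,\qquad z^k\to0. \tag{5.10}$$

Since $z^k$ is positive and changes only on normal iterations, there are infinitely many of these. Denote them by $k_1<k_2<\cdots$, and write $\theta_j=\theta^{k_j}$ and $t_j=t^{k_j}$. Note that $t_{j+1}$ is also the value of $t$ immediately after iteration $k_j$.

**Lemma 11.** *For every $j$, $|\theta_j|>1/8$. If $|t_j|\le0.9$, then $|t_{j+1}-t_j|\ge30\delta$.*

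*Proof.* We first prove the second assertion under the additional hypothesis $|\theta_j|>1/8$. With $z^+=z-h\hat b$, direct calculation gives

$$t_{j+1}-t_j=\frac{h}{\|z^+\|_1}\big[\hat b_2(1+t_j)-\hat b_1(1-t_j)\big]. \tag{5.11}$$

By (5.9), $\|z^+\|_1\le\|z\|_1\le4\Delta$, so the factor in front exceeds $1/5$.

In types B and C, the bracket has magnitude at least $0.099$. In type A it equals $2(Wt_j-\theta_j)/\|a\|$, with $W$ and $a$ evaluated at $\theta_j$. For every $\theta$,

$$|W(\theta)W'(\theta)+\theta|=|\theta|\,\big|1+W(\theta)(\theta^2-\tfrac14)\big|\ge|\theta|/2,$$

because $0<W(\theta)\le2$ when $\theta^2\le1/4$. Using (5.9), $W\le5$, and $\|a\|<8$, we see that the bracket has magnitude at least $(1/8-10\delta)/8=0.0155$. In all types, (5.11) gives $|t_{j+1}-t_j|\ge0.003=30\delta$.

Now suppose that $j$ is the first index with $|\theta_j|\le1/8$. Let $\theta'$ be the value of $\theta$ immediately after iteration $k_{j-1}$, or let $\theta'=\theta^0$ if $j=1$. From then until iteration $k_j$, the function $\phi=W'+t_j$ is fixed, and all successful iterations have type T. By Lemma 9(ii), these steps all have the same direction. If $\theta'\ne\theta_j$, then $\phi$ is nonzero, with the sign of $\theta'-\theta_j$, throughout the interval between these points.

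On $[-1/4,1/4]$ we have $-1/4\le W''\le-1/16$. Since $|\phi(\theta_j)|\le\delta$, it follows that

$$\phi(\theta_j+16\delta)\le0\le\phi(\theta_j-16\delta).$$

Hence $|\theta'-\theta_j|<16\delta$. For $j=1$ this contradicts (5.4).

For $j>1$ it gives $|\theta_{j-1}-\theta_j|\le17\delta$, so both points lie in $[-1/4,1/4]$. Then (5.9) yields

$$|t_{j-1}|\le\tfrac1{16}+\delta,\qquad |t_j-t_{j-1}|\le2\delta+\tfrac{17}4\delta<30\delta .$$

Because $|\theta_{j-1}|>1/8$, this contradicts the first part of the proof. ∎

We can now prove the main result.

**Theorem 12.** *Let Assumption 3 hold, and let $\omega\equiv\infty$ or $\omega(v)=\eta_3v$ with $\eta_3>0$. Let $F$ be given by (5.1) and (5.2). There is $\varepsilon>0$ such that every run of Algorithm 1 started according to (5.4), with any choices in Step 1 of the sets $P_k$, has the following properties.*

*(a) The run is bounded, and $f(x^k)\to\min f=5$.*

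*(b) The cluster points of $\{x^k\}$ form a subsegment of $\mathcal X^*$ of length at least $4\delta/\lambda$. In particular, the iterates do not converge.*

*(c) The first two rates in Theorem 5 cannot be replaced by $o(1/k)$:*

$$\limsup_{k\to\infty}\ k\min_{i\le k}\Psi(x^i)\ \ge\ \limsup_{k\to\infty}\ k\,\big(f(x^k)-5\big)\ \ge\ \frac{3\delta}{4\eta_2\lambda^2}.$$

*Proof.* Part (a) follows from Lemma 7 and (5.10).

We claim that $|t_{j+1}-t_j|\ge30\delta$ for infinitely many $j$. If not, Lemma 11 shows that either $t_j>0.9$ for all large $j$, or $t_j<-0.9$ for all large $j$.

In the first case, (5.9) gives $z_2<z_1/19<0.11\Delta$ on all late normal iterations. By (5.8) they all have type C, so the positive sequence $z_2^k$ is eventually nondecreasing. In the second case, the same argument shows that they all have type B, so $z_1^k$ is eventually a positive constant. Both conclusions contradict (5.10), which proves the claim.

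For each $j$ in the claim, (5.9) gives $|W'(\theta_{j+1})-W'(\theta_j)|\ge28\delta$. By (5.3),

$$|\theta_{j+1}-\theta_j|\ge4\delta. \tag{5.12}$$

The cluster set lies in $\mathcal X^*$. It is compact and connected, since the run is bounded and its steps tend to zero. Part (b) now follows from (5.12).

For (c), take such a $j$ and put $k=k_{j+1}$. Iteration $k_j$ changes $\theta$ by less than $\delta$. The iterations strictly between $k_j$ and $k$ therefore change it by at least $3\delta$. Throughout them $z=z^k$, and by Step 2 and (5.6), each successful one changes $\theta$ by at most $\lambda\eta_2|q|\le4\eta_2\lambda^2\|z^k\|_1$. With Lemma 7, this gives

$$k\big(f(x^k)-5\big)\ge k\|z^k\|_1\ge\frac{3\delta}{4\eta_2\lambda^2}.$$

Finally, $F$ is affine in $z$. Taking $d=(-z^i,0)$ in the definition of $\Psi$ shows that $\Psi(x^i)\ge f(x^i)-5\ge f(x^k)-5$ for all $i\le k$. ∎

## 6. Discussion.

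In the example, every iterate lies in a single manifold, on which $f$ is smooth and $\|\nabla f\|>1$. The difficulty comes from the neighboring manifolds. Their sign patterns cancel the large part of the gradient, while the Jacobian at the center retains a component $q$ of order $\|z\|_1$. That component is comparable to the radius, so it can pass the test in Step 2. Richer sampling cannot help, since Theorem 12 covers every admissible generator set. In particular, it covers every realization of the stochastic variant SMS-G of [13].

Theorems 6 and 12 identify the quantity that must be controlled. On subanalytic problems, requiring $\beta_k\le\|g^k\|^\alpha$ makes bounded runs converge for every $\alpha>1$. Requiring $\beta_k\le\eta_3\|g^k\|$ does not, for any $\eta_3>0$.

Our results have several limits. The rates count iterations, each of which may evaluate $F$ many times, and the constants in Theorem 5 depend on the run. Theorem 12 is a statement in exact arithmetic, and the scale $\lambda$ of the example depends on $\eta_2$ and $\eta_3$. It does not cover regression models, radius factors outside Assumption 3, or the primal method of [12]. We do not know whether a polynomial counterexample exists in two variables.

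## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization, 16 (2005), pp. 531–547.

[2] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov, *A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods*, SIAM Journal on Optimization, 33 (2023), pp. 89–115.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Mathematical Programming, 137 (2013), pp. 91–129.

[4] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM Journal on Optimization, 17 (2007), pp. 1205–1223.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Mathematical Programming, 195 (2022), pp. 553–603.

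[6] R. Chen, M. Menickelly, and K. Scheinberg, *Stochastic optimization using a trust-region method and random models*, Mathematical Programming, 169 (2018), pp. 447–487.

[7] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, *Subgradient methods for sharp weakly convex functions*, Journal of Optimization Theory and Applications, 179 (2018), pp. 962–982.

[8] R. Garmanjani, D. Júdice, and L. N. Vicente, *Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case*, SIAM Journal on Optimization, 26 (2016), pp. 1987–2011.

[9] B. Gebken, *Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods*, arXiv:2410.01382, 2024.

[10] K. A. Khan, J. Larson, and S. M. Wild, *Manifold sampling for optimization of nonconvex functions that are piecewise linear compositions of smooth components*, SIAM Journal on Optimization, 28 (2018), pp. 3001–3024.

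[11] S. Kong and A. S. Lewis, *Lipschitz minimization and the Goldstein modulus*, arXiv:2405.12655, 2024.

[12] J. Larson and M. Menickelly, *Structure-aware methods for expensive derivative-free nonsmooth composite optimization*, arXiv:2207.08264, 2022.

[13] J. Larson, M. Menickelly, and S. M. Wild, *Manifold sampling for L1 nonconvex optimization*, Preprint ANL/MCS-P5392-0915, Argonne National Laboratory, 2015, revised 2016.

[14] J. Larson, M. Menickelly, and B. Zhou, *Manifold sampling for optimizing nonsmooth nonconvex compositions*, arXiv:2011.01283, 2020.

[15] E. Pauwels, *The value function approach to convergence analysis in composite optimization*, Operations Research Letters, 44 (2016), pp. 790–795.

[16] M. J. D. Powell, *On search directions for minimization algorithms*, Mathematical Programming, 4 (1973), pp. 193–201.

[17] M. Tao, *Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods*, arXiv:2608.20859, 2026.

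[18] J. Xu, G. Li, and T. K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263, 2026.
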